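# Noise Injection Against Stationary Local Corruptions: A Polylogarithmic Price Is Sufficient and Necessary

Claude

*Autonomous unpublished manuscript*

## Abstract

Models trained with injected noise often tolerate corruptions that they have never seen. We determine how much of this can be guaranteed for an arbitrary model when the noise is also injected at test time. Inputs have $d$ pixels with $q$ possible values. The corruption is an unknown random map that is translation invariant, has a fixed finite range, and changes all of any $k$ given pixels with probability at most $\tau^k$. It may be nonlinear and spatially correlated.

We construct a single noise that changes each pixel with probability at most $\sigma$. Under every such corruption, its output law moves by at most $(\log d)^{O(\log q)}\tau/\sigma+1/d$ in total variation. Independent pixel noise, by contrast, requires $\tau=O(d^{-1/2})$.

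We then show that the dependence on $d$ cannot be removed. For $q\ge16$ and large $d$, every mechanism that changes at most one eighth of the pixels on average is moved by at least $1/200$ by some nearest-neighbor corruption with $\tau=(\log d)^{-\Omega(\log q)}$. For $q\ge 16$ and small fixed distortion and error, the optimal tolerable severity is therefore $(\log d)^{-\Theta(\log q)}$.

## 1 Introduction

A central aim of data augmentation is robustness to corruptions that were not anticipated during training [2, 3]. Noisy Feature Mixup (NFM), due to Lim, Erichson, Utrera, Xu and Mahoney [1], is a good example. It injects additive and multiplicative noise into mixed features. The resulting models also resist salt and pepper noise, which plays no part in training.

To explain the role of the noise, [1] studies the total variation distance between the noisy outputs at two nearby inputs. This notion is attractive because it needs no assumption on the rest of the network. However, a corruption that replaces a fraction $\tau$ of the pixels has Euclidean size of order $\sqrt{\tau d}$. For Gaussian noise of fixed strength, a bound in terms of that size is trivial once $\tau d$ is large.

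Such bounds ignore that natural corruptions are random, act locally, and follow the same rule everywhere in the image. This paper asks whether these properties alone suffice: *can one weak noise hide every weak, stationary, local corruption, whatever the size of the image?* For finite pixel alphabets, it can up to a polylogarithmic factor, and such a factor is unavoidable.

**Contributions.** All results concern a finite alphabet and a fixed range of dependence. Severity measures the probability that pixels change.

- We construct *random rewriting noise* (RRN). For fixed distortion and error, it tolerates all stationary local corruptions of severity $(\log d)^{-O(\log q)}$, at every input and for every classifier (Theorem 1).
- For $q\ge16$ and large $d$, we prove that no mechanism with distortion at most $1/8$ and error below $1/200$ tolerates severity $(\log d)^{-(\log_2q)/100}$ (Theorem 2). The mechanism may be nonlocal, learned, or computationally unbounded.
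- We show that the tolerable severity falls to $O(d^{-1/2})$ if the noise is independent across pixels. At small distortion, it also falls to $O(d^{-1/2})$ for every mechanism if the corruption need not be stationary (Proposition 1).

The results are asymptotic, and the constants are far too large for practical certificates. Complete proofs are in the Supplementary Material (**SM**).

**Notation.** Markov kernels are matrices, so $KM$ means "apply $K$, then $M$", and $M(x)$ is the output law at $x$. We write $\|O\|=\max_x\sum_y|O(x,y)|$ for such matrices and $D_{TV}$ for total variation distance. The restriction of $x$ to a set $B$ is $x_B$. For a multi-index $\nu$, we put $|\nu|=\sum_i\nu_i$. Logarithms are natural unless marked.

## 2 Related Work

**Corruption robustness.** Training with one type of noise need not help against another [3]. Nevertheless, tuned noise [4], random compositions of augmentations [5] and NFM [1] transfer well on benchmarks [2]. These findings are empirical. Our corruption model includes the small perturbations of the identity among probabilistic cellular automata [17].

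**Certified robustness.** Randomized smoothing certifies norm balls [6, 7], and its formulation in total variation goes back to [8]. For $\ell_\infty$ balls it meets a barrier at radius $d^{-1/2}$ [9, 10, 11]. Those lower bounds use perturbations chosen separately at each coordinate, so they do not apply to stationary corruptions.

The closest positive results randomize the parameters of a known family of transformations [12, 13, 14]. In particular, [14] obtains total variation certificates when parameters add under composition. We also hide a corruption as a shift of random parameters. Local corruptions, however, do not commute, and their compositions have unbounded range. Other work smooths over learned perturbation sets [15] or estimated data manifolds [16].

**Techniques.** The upper bound uses an iteration that doubles the order of the error, as in KAM theory. It also uses Dobrushin's induction for polymer models [18] and Barvinok's interpolation argument [19]. The lower bound follows the strategy of moving spectral projections from proofs of property (T) by Shalom [20] and Kassabov [21]. Heisenberg subgroups over noncommutative rings appear in this context in [22]. Our generators are arbitrarily close to the identity. The additional step is to iterate an uncertainty principle [23] while tracking metric entropy, which compensates for their small size.

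## 3 Random Rewriting Noise

Let $\Lambda$ be a discrete torus with equal sides and a fixed number of axes, and let $d=|\Lambda|$. Inputs lie in $\mathcal A^\Lambda$, where $|\mathcal A|=q\ge2$. Fix a neighborhood $V=-V$ of size $v\ge3$ that contains $0$ and a unit coordinate vector $\mathbf e$. Two sites are *adjacent* if their difference lies in $V$. Sets $B,B'$ are *separated* if $B'\cap(B+V)=\emptyset$.

**Definition 1 (Local corruption).** A Markov kernel $K:x\mapsto x'$ on $\mathcal A^\Lambda$ is a *local corruption of severity $\tau$* if it commutes with translations and the following hold for all $x$ and $B$.

1. The law of $x'_B$ depends only on $x_{B+V}$.
2. Given $x$, the variables $x'_B$ and $x'_{B'}$ are independent whenever $B,B'$ are separated.
3. $\mathbb P(x'_i\ne x_i\text{ for all }i\in B)\le\tau^{|B|}$.

Examples include salt and pepper noise, signal-dependent impulse noise, random swaps of nearby pixels, small random occlusions, and any local filter applied at sparse random positions. Given conditions 1 and 2, a bound $p$ on the probability of changing each pixel implies condition 3 with $\tau=p^{1/v}$. This is because $B$ contains at least $|B|/v$ pairwise separated sites.

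**Definition 2 (Distortion and robustness).** A *mechanism* is any Markov kernel $M$ on $\mathcal A^\Lambda$. It has *distortion* at most $\sigma$ if, at every input, it changes at most $\sigma d$ pixels in expectation. It is *$(\tau,\epsilon)$-robust* if
$$D_{TV}\big(KM(x),M(x)\big)\le\epsilon$$
for every $x$ and every local corruption $K$ of severity $\tau$.

This is the probabilistic robustness of [1, 8], except that the law $KM(x)$ includes the randomness of the corruption.

RRN is built from local rewriting rules. A *cluster* is a nonzero $\nu\in\mathbb N^\Lambda$ whose support $B$ is connected. A *move* of order $|\nu|$ is a triple $(\nu,p,y)$, where $\nu$ is a cluster, $p\in\mathcal A^{B+V}$ and $y\in\mathcal A^B\setminus\{p_B\}$. It replaces $x_B$ by $y$ if $x_{B+V}=p$. A *type* is a translation class of moves.

At most $(ev)^k$ connected sets of size $k$ contain a given site [25]. Hence at most $(2ev)^n$ clusters of order $n$ contain it, and there are at most $\Gamma^n$ types of order $n$, where
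$$\Gamma:=2ev\,q^{v+1}.$$
Let $N=2^J$ be the least power of two with $N\ge\log_2(2d^2)$. For $\sigma\in(0,1]$, put
$$\rho_J=\frac{\sigma}{6\Gamma},\qquad \rho_j=\frac{\rho_{j+1}}{32\,\Gamma^2N^{2^{-j}}}\quad(0\le j<J).$$

RRN processes an input as follows.

1. For each $j<J$ and each type of order $n\in[2^j,2^{j+1})$, draw an independent rate uniformly from $[0,(2\Gamma\rho_j)^n]$.
2. For $j=0,\dots,J-1$ in turn, run for unit time the continuous-time Markov chain that performs the moves of orders in $[2^j,2^{j+1})$ at these rates.
3. Independently at each pixel, with probability $\sigma$, draw a new value uniformly from $\mathcal A$.

The rates are shared across positions and drawn afresh for every input. For fixed $q$ and $v$ there are polynomially many moves, so RRN can be sampled in expected polynomial time.

## 4 Theory

Subsection 4.1 gives the guarantee for RRN. Subsection 4.2 shows that no mechanism does qualitatively better. Subsection 4.3 explains why correlated noise and stationary corruptions are both needed.

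### 4.1 Robustness of RRN

**Theorem 1.** *RRN changes each pixel with probability at most $\sigma$. For every $\tau$, it is $(\tau,\epsilon)$-robust with*
$$\epsilon=24\,\Gamma\,(6\log_2d)^{8+2\log_2\Gamma}\;\frac{\tau}{\sigma}+\frac1d .$$

Let $g$ be any classifier applied to the output of RRN. Theorem 1 implies that, for every data distribution, a local corruption of severity $\tau$ changes its accuracy by at most $\epsilon$. The corruption may be chosen with knowledge of $g$, the input and the label. The classifier may itself be randomized, for instance by the mixing and feature noise of NFM.

The proof shows that corrupting the input is almost the same as shifting the random rates. The first stage absorbs the first-order effect of the corruption but leaves a second-order residue, because the two do not commute. Each later stage doubles the order of the residue. After $O(\log\log d)$ stages the residue is undetectable, and each stage costs a factor polynomial in $q$.

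### 4.2 The Dimension Cannot Be Removed

**Theorem 2.** *Let $q\ge16$, and let $d$ be sufficiently large in terms of $q$ and the number of axes. If a mechanism with distortion at most $1/8$ is $(\tau,\epsilon)$-robust for*
$$\tau=(\log d)^{-(\log_2q)/100},$$
*then $\epsilon\ge1/200$. Corruptions with neighborhood $\{0,\pm\mathbf e\}$ suffice for this conclusion.*

Theorem 2 also covers noise injected into hidden features. If the pixels can be decoded from a noisy representation with distortion at most $1/8$, then the representation followed by the decoder is a mechanism. Decoding cannot increase total variation distance, so the representation obeys the same bound. The theorem limits guarantees that hold for all downstream classifiers. It does not rule out a particular robust classifier.

For $q\ge16$ we have $8+2\log_2\Gamma<5v\log_2q$, so the two theorems give the following.

**Corollary 1.** *Fix $q\ge16$, $V$, $0<\sigma\le1/8$ and $0<\epsilon<1/200$. Let $\tau^*(d)$ be the supremum of the severities $\tau$ for which a $(\tau,\epsilon)$-robust mechanism of distortion at most $\sigma$ exists. For all sufficiently large $d$,*
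$$(\log d)^{-5v\log_2q}\;\le\;\tau^*(d)\;\le\;(\log d)^{-(\log_2q)/100}.$$

To prove Theorem 2, we arrange correlations between input and output as the coefficients of a noncommutative polynomial. Suitable corruptions act on it by left multiplication. A robust mechanism then gives an almost invariant density on a bounded subset of a nilpotent group. An uncertainty principle forces this density to spread further each time the degree doubles. After order $\log\log d$ doublings it no longer fits in the bounded set.

### 4.3 Independent Noise and Non-Stationary Corruptions

**Proposition 1.** *Let $M$ have distortion at most $\sigma\le1/4$, and let $0<\tau\le1$.*

*(a) If $M$ passes the pixels through independent channels and is $(\tau,\epsilon)$-robust, then $\epsilon\ge1-2e^{-\tau^2d/8}$.*

*(b) Let $M$ be arbitrary. Suppose that $D_{TV}(KM(x),M(x))\le\epsilon$ for all $x$ and all products $K$ of position-dependent pixel channels that change a pixel with probability at most $\tau$. Then $\epsilon\ge1-64\sigma-3e^{-\tau^2d/10240}$.*

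Part (b) is a version, for random corruptions, of the barrier in [9, 10, 11]. Randomness and locality do not overcome that barrier without stationarity.

## 5 Conclusion

For finite alphabets, one explicit noise protects every classifier against all stationary local corruptions of inverse polylogarithmic severity. For $q\ge16$ this is optimal up to a factor in the exponent that depends only on the neighborhood. In particular, at small distortion and error, no certificate for this class is independent of the image size. The exact exponent remains open. It would also be useful to know whether the first few stages of RRN improve augmentation in practice.

---

# Supplementary Material (SM)

**Organizational Details.** Each section has its own auxiliary notation.

- Section A proves Theorem 1.
- Section B proves Theorem 2.
- Section C proves Proposition 1.

## A RRN Through the Lens of Cluster Expansions

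### A.1 Local series

Let $\mathcal O(B)$ be the algebra of matrices $O$ such that $O(x,y)=0$ unless $y=x$ outside $B$, and whose remaining entries depend only on $(x_{B+V},y_B)$. These algebras increase with $B$. They commute for separated sets.

Consider formal series $U=\sum_\nu s^\nu U_\nu$ in commuting variables $(s_i)_{i\in\Lambda}$, with $U_\nu\in\mathcal O(\operatorname{supp}\nu)$. We require that translating $\nu$ translates $U_\nu$. Write $U|_A$ for the series obtained by setting $s_i=0$ outside $A$. Call $U$ *local* if $U_0=I$, $U\mathbf 1=\mathbf 1$, and
$$U|_{A\cup A'}=U|_A\,U|_{A'}\quad\text{for separated }A,A'.$$
Restriction is a ring homomorphism, and restrictions to separated sets commute. Hence the local series form a group.

Call a series $R$ a *rate series* if it is supported on clusters and $R\mathbf 1=0$. Reading off the off-diagonal entries of its coefficients identifies it with an assignment of a real rate to each type. The rate of $(\nu,p,y)$ has absolute value at most $\|R_\nu\|$. Since $R|_{A\cup A'}=R|_A+R|_{A'}$ for separated sets, $e^R$ is local.

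Let $R^{(j)}$ be the rate series of stage $j$ of RRN, and let $S$ be the kernel of step 3. Given the rates, RRN is $e^{R^{(0)}}\cdots e^{R^{(J-1)}}S$ evaluated at $s\equiv1$.

For a cluster of order $n$ we have $\|R^{(j)}_\nu\|\le2(2q\Gamma\rho_j)^n$. Since $4evq\le\Gamma$, every site $i$ and every $\rho\ge\rho_{j+1}$ satisfy
$$\sum_{\nu:\,\nu_i>0}\|R^{(j)}_\nu\|\rho^{-|\nu|}\le2\sum_{2^j\le n<2^{j+1}}\Big(\frac{\Gamma^2\rho_j}{\rho}\Big)^n\le\frac2N\sum_{2^j\le n<2^{j+1}}32^{-n}.\tag{1}$$

A local corruption $K$ also gives a local series. Let $K_B\in\mathcal O(B)$ be the kernel that keeps only the changes made inside $B$, and put
$$\Delta_B=\sum_{B'\subset B}(-1)^{|B\setminus B'|}K_{B'},\qquad \mathbf K=\sum_B\Delta_B\prod_{i\in B}s_i .$$
Conditions 1 and 2 of Definition 1 give $K_{B\cup B'}=K_BK_{B'}$ for separated sets. Thus $\mathbf K$ is local, and it equals $K$ at $s\equiv1$.

For a function $f$, the value $\Delta_Bf(x)$ is the expectation of an alternating sum of $2^{|B|}$ values of $f$. That sum vanishes unless every site of $B$ changes. Hence
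$$\|\Delta_B\|\le(2\tau)^{|B|}.\tag{2}$$

### A.2 Absorbing the corruption into the rates

**Lemma 1.** *Suppose that $\delta:=4N\tau/\rho_0\le1$. Two copies $R,\tilde R$ of the random rates can be coupled so that, with probability at least $1-\delta$, the series*
$$\mathbf K\,e^{R^{(0)}}\cdots e^{R^{(J-1)}}\quad\text{and}\quad e^{\tilde R^{(0)}}\cdots e^{\tilde R^{(J-1)}}\tag{3}$$
*agree in all degrees below $N$.*

*Proof.* We use the submultiplicative seminorms
$$\|U\|_\rho=\max_{|A|\le N}\ \sum_{\operatorname{supp}\nu\subset A,\ |\nu|<N}\|U_\nu\|\rho^{-|\nu|}.$$
We construct local series $U^{(j)}=I+E^{(j)}$ that depend only on $K$ and $R^{(0)},\dots,R^{(j-1)}$. They will have two properties: $E^{(j)}$ has no terms of degree below $2^j$, and $\|E^{(j)}\|_{\rho_j}\le\delta$.

Start with $U^{(0)}=\mathbf K$. By (2),
$$\|E^{(0)}\|_{\rho_0}\le(1+2\tau/\rho_0)^N-1\le e^{\delta/2}-1\le\delta.$$

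Given $U^{(j)}$, let $F^{(j)}$ be the part of $E^{(j)}$ of degree below $2^{j+1}$. A disconnected multi-index of such a degree splits into two nonzero separated parts, one of which has degree below $2^j$. Its coefficient therefore vanishes by locality, so $F^{(j)}$ is a rate series.

Dropping the index $j$ on the right, define the local series
$$U^{(j+1)}=e^{-(R+F)}\,U\,e^{R}.$$
Modulo degree $2^{j+1}$, it equals $I-(R+F)+E+R=I$. Moreover,
$$E^{(j+1)}=e^{-(R+F)}\big(Ee^R+e^R-e^{R+F}\big).$$
In the seminorm at radius $\rho_{j+1}$, (1) gives $\|R\|\le2/31$. Also $\|F\|\le\|E\|\le\delta\rho_j/\rho_{j+1}\le\delta/100$. Therefore $\|E^{(j+1)}\|_{\rho_{j+1}}\le2e^{1/5}\delta/100\le\delta$, which completes the induction.

Since $U^{(J)}=I$ modulo degree $N$, the first series in (3) agrees below degree $N$ with
$$e^{R^{(0)}+F^{(0)}}\cdots e^{R^{(J-1)}+F^{(J-1)}}.$$

Given the earlier stages, $F^{(j)}$ is fixed. It shifts each of at most $\Gamma^n$ rates of order $n$ by at most $\delta\rho_j^n$. Each of these rates is uniform on an interval of length $(2\Gamma\rho_j)^n$. So $R^{(j)}+F^{(j)}$ can be coupled to equal a fresh copy $\tilde R^{(j)}$, except with probability at most $\delta\sum_{2^j\le n<2^{j+1}}2^{-n}$. Perform these couplings in order and sum over $j$. ∎

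### A.3 From formal agreement to total variation

**Lemma 2.** *Let $U,\tilde U$ be local series that agree in degrees below $N$ and are Markov kernels at $s\equiv1$. Suppose that both satisfy*
$$\sum_{\operatorname{supp}\nu\subset B}\|U_\nu\|\rho_J^{-|\nu|}\le2^{|B|}\quad\text{for all }B.\tag{4}$$
*Then, at $s\equiv1$, we have $D_{TV}(US(x),\tilde US(x))\le1/d$ for every $x$.*

*Proof.* Fix $x,z$ and put $\varphi(O)=(OS)(x,z)/S(x,z)$. The kernel $S$ is a product of one-site kernels with entries in $[\sigma/q,1]$. Hence $|\varphi(O)|\le(q/\sigma)^{|B|}\|O\|$ on $\mathcal O(B)$. Also $\varphi(OO')=\varphi(O)\varphi(O')$ when $O,O'$ belong to separated sets.

For complex $|t|\le2$, define
$$w_B(t)=\sum_{\operatorname{supp}\nu=B}t^{|\nu|}\varphi(U_\nu),\qquad Z_A(t)=\sum_{B\subset A}w_B(t).$$
The weights $w_B$ factor over the connected components of $B$. By (4),
$$|w_B|\le(4q\rho_J/\sigma)^{|B|}\le(3ev\,2^v)^{-|B|}.$$

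We claim that $Z_A\ne0$ and $|Z_A/Z_{A\setminus\{i\}}-1|\le1/2$ for all $i\in A$. Separating the component of $i$ gives
$$Z_A=Z_{A\setminus\{i\}}+\sum_{\substack{i\in C\subset A\\ C\text{ connected}}}w_C\,Z_{A\setminus(C+V)}.$$
By induction on $|A|$, we have $|Z_{A\setminus(C+V)}/Z_{A\setminus\{i\}}|\le2^{v|C|}$. The claim follows from $\sum_{k\ge1}(ev)^k(3ev)^{-k}=1/2$.

Thus $Z_\Lambda$ is a product of $d$ analytic factors, each within $1/2$ of $1$. It has an analytic logarithm that vanishes at $0$ and has modulus at most $d$. The same holds for the function $\tilde Z_\Lambda$ built from $\tilde U$.

The difference of the two logarithms vanishes to order $N$ at $0$. The Schwarz lemma bounds it at $t=1$ by $2d\,2^{-N}\le1/d$. Hence $(US)(x,z)\ge e^{-1/d}(\tilde US)(x,z)$ for every $z$, which proves the lemma. ∎

**Proof of Theorem 1.** By (1), the rates of the moves that can alter a given pixel, summed over the stages, are bounded by $\rho_J\le\sigma/q$. Step 3 changes the pixel with probability $\sigma(1-1/q)$. This proves the distortion bound.

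We have $\rho_0\ge\rho_JN^{-7-2\log_2\Gamma}$ and $N\le6\log_2d$. It therefore suffices to prove robustness with error $\delta+1/d$, and we may assume that $\delta\le1$.

By (1) and (2), for either series in (3) the left side of (4) is at most
$$\big((1+2\tau/\rho_J)\,e^{1/10}\big)^{|B|}\le2^{|B|}.$$
Lemma 2 therefore applies whenever the coupling of Lemma 1 succeeds. Averaging over the coupling gives the result. ∎

## B Robustness Through the Lens of Unitary Representations

### B.1 A nilpotent group without bounded, almost invariant densities

Let $r\ge2$ and $N=3\cdot2^J-2$. Use the letters $X_1,\dots,X_r,Y,Z$. Let $\mathcal F$ be the set of words of length at most $N$, including the empty word, in which every two consecutive letters have the form $X_aY$, $YZ$ or $ZX_a$.

Make $\mathbb R^{\mathcal F}$ an algebra by concatenation, setting words outside $\mathcal F$ to zero. Its elements with constant term $1$ form a group $\mathcal G$. Left multiplication is unitriangular in the coordinates, so it preserves Lebesgue measure. Write $\pi(g)f(T)=f(g^{-1}T)$.

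**Proposition 2.** *There is an absolute constant $J_0$ such that the following holds for $J\ge J_0$ and $t=r^{-J/16}$. Let $f$ be a probability density on $\mathcal G$ supported where $\max_w|T_w|\le2(N+1)$. Then some $g=1+\sum_c\theta_c\,c$, with $c$ ranging over the letters and $\sum_c|\theta_c|\le t$, satisfies*
$$\|\pi(g)f-f\|_1\ge1/8.$$

The proof needs an uncertainty principle. In this subsection, $\|\cdot\|$ denotes the Hilbert space norm or the corresponding operator norm. We write $s_k$ for the $k$th largest singular value.

**Lemma 3.** *Let $u\mapsto e^{\mathrm i\langle u,b\rangle}$ and $u\mapsto e^{\mathrm i\langle u,a\rangle}$ be strongly continuous unitary representations of $\mathbb R^D$ such that*
$$e^{\mathrm i\langle u,b\rangle}e^{\mathrm i\langle u',a\rangle}=e^{\mathrm iu^T\Omega u'}e^{\mathrm i\langle u',a\rangle}e^{\mathrm i\langle u,b\rangle}.$$
*Let the Borel sets $L,L'$ be covered by $n,n'$ balls of radii $\rho,\rho'$ respectively. If $s_k(\Omega)>0$, then*
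$$\|\mathbf 1_{L'}(b)\mathbf 1_L(a)\|^2\le nn'\Big(\frac{e\rho\rho'}{k\,s_k(\Omega)}\Big)^k.$$

*Proof.* Project $b$ and $L'$ onto the top $k$ left singular directions of $\Omega$. Project $a$ and $L$ onto the top $k$ right singular directions. This only enlarges the two spectral projections.

By the Stone–von Neumann theorem [24], the projected operators are equivalent to a direct sum of copies of the positions and momenta on $L^2(\mathbb R^k)$. The momenta are scaled, up to sign, by $s_1,\dots,s_k$. On one copy, the squared Hilbert–Schmidt norm of the product of the projections is the product of the two projected volumes, divided by $\prod_{l\le k}2\pi s_l$. Finally, a ball of radius $\rho$ in $\mathbb R^k$ has volume at most $(2\pi e\rho^2/k)^{k/2}$. ∎

**Proof of Proposition 2.** Let $E_j$ be the span of the words $X_{a_1}YZX_{a_2}\cdots YZX_{a_n}$ with $n=2^j$, taken as an orthonormal basis. Its dimension is $D_j=r^{2^j}$. The map $u\otimes u'\mapsto uYZu'$ identifies $E_{j+1}$ with the $D_j\times D_j$ matrices under the Frobenius norm.

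Any product of two elements of the spaces $E_j$ and $E_jY$, at equal or different levels, is zero. The spectral theorem on $L^2(\mathcal G)$ thus gives commuting self-adjoint vector operators $a_0,\dots,a_J$ and $b_0,\dots,b_{J-1}$ such that
$$\pi(1+u)=e^{\mathrm i\langle u,a_j\rangle},\qquad\pi(1+uY)=e^{\mathrm i\langle u,b_j\rangle}\qquad(u\in E_j).$$

*Step 1: sets of frequencies.* Put
$$m_j=2^{j+8},\qquad\lambda_j=m_j^6/t^2,\qquad j_0=\lceil\log_2(4J^2)\rceil,\qquad Q=4^Jr.$$
Define coarse radii by
$$R_0=8r^2/t,\qquad R_{j+1}=\lambda_j\sqrt{D_j}\,R_j^2.$$
Set $\rho_j=R_j$ for $j\le j_0$. Set $k_j=1$ for $j<j_0$ and $k_{j_0}=2$. For $j\ge j_0$, let
$$\rho_{j+1}=2\lambda_j\sqrt{D_j}\,\rho_j^2/k_j,\qquad k_{j+1}=Q\,k_jD_j.$$
Then $k_j/D_j=2Q^{j-j_0}/D_{j_0}$ for $j\ge j_0$. Since $D_{j_0}\ge r^{4J^2}\ge2Q^J$,
$$D_j/D_{j_0}\le k_j\le D_j\qquad(j_0\le j\le J).\tag{5}$$

Let $L_0$ be the centered ball of radius $R_0$ in $E_0$, and define
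$$L_{j+1}=\{\ell:\ s_1(\ell)\le\lambda_jR_j^2,\ \ s_{k_j}(\ell)\le\lambda_j\rho_j^2/k_j\},$$
$$L_j'=\bigcup_{1\le l<m_j}\frac{m_j}{lt}\,(L_j-L_j).$$
The set $L_j$ lies in the centered ball of radius $R_j$. We claim that it is also covered by at most $e^{k_j}$ balls of radius $\rho_j$. This is immediate for $j\le j_0$.

For $j\ge j_0$, the ratio $\kappa_j=R_j/\rho_j$ satisfies $\kappa_{j+1}=\kappa_j^2k_j/2$. Hence $0\le\log\kappa_j\le j2^{j-1}\log r$. By the singular value decomposition, every $\ell\in L_{j+1}$ is within $\rho_{j+1}/2$ of a matrix
$$\lambda_jR_j^2\sum_{l<k_j}p_l\,{p'_l}^T,$$
where all $p_l,p'_l$ lie in the unit ball.

Replace these vectors by points of an $\eta$-net of the unit ball of size at most $(3/\eta)^{D_j}$, where $\eta=1/(2D_j^2\kappa_j^2)$. The added error is at most $2k_j\eta\lambda_jR_j^2\le\rho_{j+1}/2$. The logarithm of the number of resulting matrices is at most $2k_jD_j\log(3/\eta)$. For large $J$ this is at most $Qk_jD_j=k_{j+1}$, which proves the claim.

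*Step 2: the last set is small.* Consider the increments of $2^{-j}\log\rho_j$. Apart from a term at most $2^{-j-1}\log(2\lambda_j)$, the increment from $j$ to $j+1$ is $\frac14\log r$ when $j<j_0$. By (5), it is at most $(2^{j_0-j-1}-\frac14)\log r$ when $j\ge j_0$. Summing gives
$$\rho_J^{\,2^{-J}}\le2^{58}\,t^{-3}\,r^{3+j_0/2-J/4}\le r^{61+j_0/2-J/16}\le\tfrac12$$
for $J\ge J_0$.

Let $\psi=\sqrt f$. The words of $E_J$ have the maximal length $N$. So for $u\in E_J$, left multiplication by $1+u$ only translates the corresponding $D_J$ coordinates. Up to sign, $a_J$ is their Fourier variable.

We have $\operatorname{vol}L_J\le(2e\rho_J)^{D_J}$. The support condition on $f$ and the Hilbert–Schmidt bound therefore give, for large $J$,
$$\|\mathbf 1_{L_J}(a_J)\psi\|^2\le\Big(\frac{4(N+1)\cdot2e\rho_J}{2\pi}\Big)^{D_J}\le\frac14.\tag{6}$$

*Step 3: the first failure.* List the conditions
$$a_0\in L_0,\quad b_0\in L_0',\quad a_1\in L_1,\quad b_1\in L'_1,\quad\dots,\quad a_J\in L_J.$$
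Let $P^X$, $P_j^Y$ and $P_j^Z$ be the spectral projections on which the first failure occurs at $a_0$, $b_j$ and $a_{j+1}$ respectively. They are mutually orthogonal. Put $P^Y=\sum_jP_j^Y$ and $P^Z=\sum_jP_j^Z$. By (6),
$$\|P^X\psi\|^2+\|P^Y\psi\|^2+\|P^Z\psi\|^2\ge3/4.\tag{7}$$

Let $A_X$ be the average of $\pi(1+\sum_a\theta_aX_a)$ over $\theta\in[-t/r,t/r]^r$. Let $A_Y$ and $A_Z$ be the averages of $\pi(1+\theta Y)$ and $\pi(1+\theta Z)$ over $\theta\in[0,t]$. We will show that
$$\|P^cA_c\|\le1/8\qquad(c=X,Y,Z).\tag{8}$$

The operator $A_X$ is the product of $\sin(\xi)/\xi$ over the coordinates $\xi$ of $ta_0/r$. Outside $L_0$, some coordinate has $|\xi|\ge8$. This proves (8) for $X$.

For $c\in\{Y,Z\}$, the elements $1+\theta c$ form a one-parameter group. Thus $A_c$ is the average over $\theta=lt/m_j$, $0\le l<m_j$, multiplied by a contraction. Using $\|PA\|^2=\|PAA^*P\|$, we obtain
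$$\|P_j^cA_c\|^2\le\frac1{m_j}+\max_{0<|l|<m_j}\big\|P_j^c\,\pi(1+ltc/m_j)\,P_j^c\big\|.\tag{9}$$
Steps 4 and 5 bound the maximum by $1/m_j$. Then (8) follows from $\sum_j2/m_j\le1/64$. In both steps, $\theta=lt/m_j$ with $0<|l|<m_j$.

*Step 4: the letter $Y$.* For $u\in E_j$, conjugation by $1+\theta Y$ sends $u$ to $u-\theta uY$ and fixes $uY$. It therefore sends $a_j$ to $a_j-\theta b_j$. If both $a_j$ and $a_j-\theta b_j$ lie in $L_j$, then $b_j\in L_j'$. Hence $P_j^Y$ is orthogonal to its conjugate, and the maximum in (9) is zero.

*Step 5: the letter $Z$.* Let $g=1+\theta Z$. For $u,u'\in E_j$, put
$$\alpha(u)=1+uY,\qquad\beta(u')=g(1+u')g^{-1}=1+u'+\theta Zu'.$$
Direct multiplication gives
$$\alpha(u)\beta(u')=(1+\theta\,uYZu')\,\beta(u')\alpha(u).$$
It also shows that $1+E_{j+1}$ commutes with every $\alpha(u)$ and $\beta(u')$.

The generators of $\pi\circ\alpha$ and $\pi\circ\beta$ are $b_j$ and $\tilde a_j=\pi(g)a_j\pi(g)^{-1}$. Decompose $L^2(\mathcal G)$ as a direct integral over the values $\ell$ of $a_{j+1}$. On almost every fiber, these generators satisfy the relation of Lemma 3 with $\Omega=\theta\ell$. Moreover,
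$$\|P_j^Z\pi(g)P_j^Z\|\le\big\|\mathbf 1_{L_{j+1}^c}(a_{j+1})\,\mathbf 1_{L_j'}(b_j)\,\mathbf 1_{L_j}(\tilde a_j)\big\|.$$

If $\ell\notin L_{j+1}$, then $s_k(\ell)>\lambda_j\rho^2/k$ for one of the pairs $(k,\rho)=(1,R_j)$ and $(k_j,\rho_j)$. In either case, $L_j$ is covered by at most $e^k$ balls of radius $\rho$. Hence $L_j'$ is covered by at most $m_je^{2k}$ balls of radius $2\rho m_j/t$.

Since $|\theta|\ge t/m_j$ and $2e^4\le m_j$, Lemma 3 bounds the squared norm on this fiber by
$$m_j\Big(\frac{2e^4m_j^2\rho^2}{k\,t^2s_k(\ell)}\Big)^k\le m_j\,(m_j^{-3})^k\le m_j^{-2}.$$
This completes the proof of (8).

*Step 6: conclusion.* By (7), some $c$ has $\|P^c\psi\|\ge1/2$. By (8), $\|\psi-A_c\psi\|\ge3/8$. Some $g$ in the average defining $A_c$ therefore satisfies
$$\|\pi(g)f-f\|_1\ge\|\pi(g)\psi-\psi\|^2\ge9/64>1/8.\qquad∎$$

### B.2 From a robust mechanism to an almost invariant density

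Choose the largest $s$ with $2^{s+1}\le q$. Identify a subset $\mathcal A_0\subset\mathcal A$ with $\{\pm1\}^s\times\{\pm1\}$, and let $h$ be the last coordinate. Put $r=2^s-3$, so that $r\ge q^{1/3}\ge2$. Assign to the $r+2$ letters $c$ the distinct nontrivial characters $\phi_c$ of $\{\pm1\}^s$. Extend $h$ and the $\phi_c$ by zero outside $\mathcal A_0$.

For $\phi=\sum_c\vartheta_c\phi_c$ with $\sum_c|\vartheta_c|\le1$, define $K_\phi$ as follows.

1. Mark each site independently with probability $\tau$. Unmarked sites are unchanged.
2. Independently give each marked site $i$ a new value in $\mathcal A_0$. If $i+\mathbf e$ is unmarked, this value is uniform. Otherwise it has density $1+\phi(x_i)h(x_{i+\mathbf e})h(\cdot)$ with respect to the uniform law.

This is a local corruption of severity $\tau$ with neighborhood $\{0,\pm\mathbf e\}$.

Assume that the side of the torus exceeds $2N+3$. For a word $w=c_n\cdots c_1\in\mathcal F$, put
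$$\chi_{w,i}(x)=\phi_{c_1}(x_i)\,\phi_{c_2}(x_{i+\mathbf e})\cdots\phi_{c_n}(x_{i+(n-1)\mathbf e})\,h(x_{i+n\mathbf e}).$$

**Lemma 4.** *Let $x$ be uniform on $\mathcal A_0^\Lambda$, and let $x'\sim K_\phi(x)$. Then $x'$ is uniform on $\mathcal A_0^\Lambda$. Given $x'$, the variables $x_B$ and $x_{B'}$ are independent if $B'\cap(B+\{0,\pm\mathbf e\})=\emptyset$. For $w=cw'$ of length $n$,*
$$\mathbb E[\chi_{w,i}(x)\mid x']=(1-\tau)^{n+1}\chi_{w,i}(x')+\tau^2(1-\tau)^{n-1}\vartheta_c\,\chi_{w',i}(x').$$
*For the empty word, the second term is absent.*

*Proof.* Given the marked set $H$, we have $x=x'$ outside $H$. The pair $(x',x_H)$ has density
$$\prod_{i:\ i,\,i+\mathbf e\in H}\big(1+\phi(x_i)h(x_{i+\mathbf e})h(x'_i)\big)$$
with respect to the uniform law. Expand this as a sum over sets of bonds $(i,i+\mathbf e)$. At each endpoint of a chosen bond, the factor depending on $x$ is $\phi$, $h$ or $\phi h$. All three have mean zero.

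Hence, when a function of $x_B$ is integrated over $x_H$, only bonds with both endpoints in $B$ contribute. Taking $B=\emptyset$ shows that $x'$ is uniform and independent of $H$. For $B,B'$ as in the statement, both the integral and its average over $H$ factor. This proves the conditional independence.

Now integrate $\chi_{w,i}$. The function $\phi h$ is orthogonal to $h$ and to every $\phi_c$, and $h$ is orthogonal to every $\phi_c$. So the only bond that can contribute is the last one in the support of $\chi_{w,i}$. A marked site of that support which lies on no chosen bond contributes zero.

Two cases remain. Either no site of the support is marked, or exactly the last two are marked and their bond is chosen. These give the two stated terms. ∎

**Proof of Theorem 2.** Below, $C$ is a sufficiently large absolute constant. Choose the largest $J$ for which $N=3\cdot2^J-2$ satisfies $q^{2CN}\le d^{1/4}$. For large $d$, we have $J\ge\max(J_0,\,0.96\log_2\log d)$, and the side of the torus exceeds $2N+3$.

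Since $r^{-J/32}\le(\log d)^{-(\log_2q)/100}$, we may lower the severity to $\tau=r^{-J/32}\le1/2$. Let $M$ be a $(\tau,\epsilon)$-robust mechanism with distortion at most $1/8$.

*The statistics.* Define $T(x,z),\hat T(x,z)\in\mathbb R^{\mathcal F}$ by
$$T_w(x,z)=\frac1d\sum_ih(z_i)\chi_{w,i}(x),\qquad\hat T_w=(1-\tau)^{-|w|-1}T_w.$$
Let $x$ be uniform on $\mathcal A_0^\Lambda$. Draw $x'\sim K_\phi(x)$, $z\sim M(x')$ and $z^0\sim M(x)$. By Lemma 4, $(x',z)$ has the same law as $(x,z^0)$. By robustness, the law of $(x,z)$ is within $\epsilon$ of that law.

Given $x'$, the variables $x$ and $z$ are independent. Lemma 4 therefore gives
$$\mathbb E[\hat T(x,z)\mid x',z]=g\,T(x',z),\qquad g=1+\frac{\tau^2}{(1-\tau)^2}\sum_c\vartheta_c\,c.$$
It also bounds the conditional variance of each $T_w(x,z)$ by $(2N+3)/d$. Since $|\mathcal F|\le q^N$,
$$\mathbb E\|\hat T(x,z)-gT(x',z)\|_\infty\le q^{CN}/\sqrt d.\tag{10}$$
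As $\tau^2=r^{-J/16}$, every $g$ allowed in Proposition 2 arises from some $\phi$.

*Smoothing.* The vectors $T$, $\hat T$ and $gT$ lie in the region where $|T_w|\le2^{|w|+1}$ for all $w$. Let $W\in\mathcal G$ have independent nonconstant coefficients, uniform on $[-1,1]$. On this region, define $\Phi(T)\in L^1(\mathcal G)$ by
$$\Phi(T)=(2T_\emptyset-1)\times\big(\text{density of }TW/T_\emptyset\big)$$
if $T_\emptyset>1/2$, and by $\Phi(T)=0$ otherwise. Then $\|\Phi(T)\|_1\le3$ and $\Phi(gT)=\pi(g)\Phi(T)$.

We claim that $\Phi$ is $q^{CN}$-Lipschitz from $\ell_\infty$ to $L^1$. Let $\|T-T'\|_\infty=\eta$. The scalar weights differ by at most $2\eta$, which settles the case in which one of them vanishes.

Otherwise put $G=T/T_\emptyset$ and $G'=T'/T'_\emptyset$. Since $|G_w|\le4\cdot2^{|w|}$, the geometric series gives $|(G^{-1})_w|\le10^{|w|}$. Left multiplication by $G^{-1}G'$ thus moves each point of the support of $W$ by at most $e^{O(N)}\eta$ in $\ell_\infty$. It also preserves volume. So it changes the density of $W$ by at most $|\mathcal F|e^{O(N)}\eta$ in $L^1$, which proves the claim.

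*The density.* Put
$$f=\mathbb E\,\Phi(T(x,z^0)),\qquad\hat f=\mathbb E\,\Phi(\hat T(x,z^0)).$$
Neither depends on $\phi$. The distortion bound gives $\mathbb E\,T_\emptyset(x,z^0)\ge3/4$, so $\|f\|_1\ge1/2$. Since $|T_w(x,z^0)|\le1$, the function $f$ is supported where all coefficients have modulus at most $2(N+1)$.

We have $\pi(g)f=\mathbb E\,\Phi(gT(x',z))$. By (10) and the Lipschitz bound, this is within $d^{-1/4}$ of $\mathbb E\,\Phi(\hat T(x,z))$ in $L^1$. By robustness, the latter is within $6\epsilon$ of $\hat f$. The same estimates hold for $\phi=0$, where $g=1$. Therefore
$$\|\pi(g)f-f\|_1\le12\epsilon+2d^{-1/4}.$$
Proposition 2, applied to $f/\|f\|_1$, makes the left side at least $1/16$ for some $\phi$. Hence $\epsilon\ge1/200$ for large $d$. ∎

## C Proof of Proposition 1

**(a)** Call two of the letters $0$ and $1$. Take $x\equiv0$, and let $K$ set each pixel to $1$ independently with probability $\tau$. Apply the distortion bound at the two constant inputs. It shows that $K$ raises the expected number of ones in the output by at least $\tau(1-2\sigma)d\ge\tau d/2$.

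Under both laws, this number is a sum of independent indicators. By Hoeffding's inequality, a threshold halfway between the two means errs with probability at most $e^{-\tau^2d/8}$ under each law. ∎

**(b)** Read two of the letters as $\pm1$ and all others as $0$. Let $\theta$ be uniform on $(\mathbb R/2\pi\mathbb Z)^\Lambda$. Given $\theta$, draw independent $x_i\in\{\pm1\}$ with means $\frac12\cos\theta_i$. Let $p_\theta$ be the resulting law of $z\sim M(x)$.

Let $P$ be the Markov operator that obtains $\theta'$ from $\theta$ by adding a uniform element of $[-\tau,\tau]^\Lambda$. Independent flips of probability at most $\tau$ turn the law of $x$ at $\theta$ into its law at $\theta'$. Hence $D_{TV}(p_\theta,p_{\theta'})\le\epsilon$.

Put $A_z=\{\theta:\sum_iz_i\cos\theta_i\ge d/8\}$. The sum $\sum_ix_i\cos\theta_i$ has mean $d/4$. Hoeffding's inequality for this sum and Markov's inequality for the number of changed pixels give
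$$\mathbb P(\theta\notin A_z)\le e^{-d/512}+32\sigma.$$

Let $k=\lceil9/\tau^2\rceil\le10/\tau^2$. After $2k$ steps of $P$ from any point, the coordinates are independent. The mean of each cosine has modulus at most $(\sin\tau/\tau)^{2k}\le1/16$. Thus $P^{2k}(\theta,A_z)\le e^{-d/512}$ for all $\theta$ and $z$.

Put $f_z(\theta)=\sqrt{p_\theta(z)}\,\mathbf 1_{A_z}(\theta)$. The Schur test gives $\langle f_z,P^{2k}f_z\rangle\le e^{-d/512}\|f_z\|_2^2$. Since $P$ is self-adjoint, Jensen's inequality for its spectral measure yields
$$\langle f_z,Pf_z\rangle\le e^{-\tau^2d/10240}\|f_z\|_2^2.$$
Finally, $\sum_z\|f_z\|_2^2\le1$, so
$$1-\epsilon\le\mathbb E\sum_z\min\big(p_\theta(z),p_{\theta'}(z)\big)\le2\,\mathbb P(\theta\notin A_z)+\sum_z\langle f_z,Pf_z\rangle\le64\sigma+3e^{-\tau^2d/10240}.\qquad∎$$
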